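# Nearest graphical degree sequences by adding leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

A degree sequence that has been perturbed for privacy is often not the degree sequence of any graph. Karwa and Slavković repair it with a greedy algorithm, and their main theorem says that the result is nearest to the input in $L_1$ distance. We give a short, self-contained proof for every integer input, every order of processing the nodes and every way of breaking ties. After ones are appended to the input, the algorithm becomes an ordinary Havel–Hakimi run on a graphical sequence, and its error is at most the number of ones appended. The original statement also allows non-integer inputs, for which it is false. We give a counterexample and show that a modified algorithm, using at most $n+1$ greedy runs, is exact for every real input of length $n$.

## 1 Introduction

Data on relationships between people are often too sensitive to publish, even when summarized by the degrees of a graph. Differential privacy [7] allows the degrees to be released after noise is added. The noisy sequence may not belong to any simple graph, and it then cannot be used to build a synthetic graph with those degrees. Karwa and Slavković [11] replace it by a graphical sequence that is nearest in $L_1$ distance. Their main result, Theorem 3 of [11], asserts that a greedy algorithm finds such a sequence.

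In this paper, we prove this for all integer inputs (Theorem 1) by a direct reduction to the graphical case. Take an optimal graph whose degrees do not exceed their targets, and make up each missing unit of degree with a new leaf. The input, padded with one entry $1$ per leaf, is now graphical, so the greedy algorithm realizes it exactly. The leaves have the lowest priority, so the algorithm treats the original nodes as it did before. Its error on those nodes is therefore at most the number of leaves, which is the optimal error.

The integer case is the one used by the release mechanism of [11], and the one stated in the journal version [12, Theorem 2]. In [11] the theorem is stated for real inputs, and in that form it is false. We treat real inputs separately, with a corrected algorithm (Theorem 2). The proof of Theorem 1 does not depend on this extension.

## 2 Previous Work

The greedy construction of a graph with prescribed degrees is due to Havel [9] and Hakimi [8]. Kleitman and Wang [13] showed that the nodes may be processed in any order. We include the textbook proof of their result as Lemma 1.

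Mihail and Vishnoi [14] found a nearest graphical sequence to an integer sequence by a reduction to maximum matching. Hell and Kirkpatrick [10] gave an algorithm based on Havel–Hakimi that minimizes the deviation even from prescribed intervals. Bar-Noy et al. [3] solved the interval problem in time $O(n\log n)$. Broom and Cannings [5] showed that a variant of Havel–Hakimi computes the minimum deviation from a nonnegative integer sequence. Thus the optimality of a greedy method is well known, and what we offer in Theorem 1 is its proof.

The argument in [11] restricts the search to sequences bounded by the input, decomposes degree sequences into stars, and replaces the stars one at a time. It takes four lemmas and a proposition. We keep the initial restriction, which we prove in one sentence. Padding replaces everything after it, so no exchange argument on approximate solutions is needed. The only edge switch is the one in the classical theorem, which is itself the zero-error case of Theorem 1.

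Padding has been used for related problems. The closest instance we know is due to Owens and Trent [16], as described in [2]. They show that the least number of excess parallel edges in a multigraph realization equals the least number of twos that must be appended to make the sequence graphical. We have not seen padding by ones used to analyze the greedy algorithm. However, we have not had access to the full proofs in [5], [10] or the supplement to [12], and we rely on published descriptions of them.

For real inputs, the objective is a separable convex function of the degrees, so it can be minimized in polynomial time by weighted matching [6]. Degree sequences also form a jump system [4], and greedy methods and local optimality criteria are known in that setting [1, 15]. Theorem 2 adapts these ideas so that the algorithm of [11] is the only subroutine. In particular, Lemma 2 is a special case of Murota's criterion [15], which we prove directly.

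## 3 Preliminaries

All graphs are finite, simple and undirected. We write $N(v)$ for the set of neighbors of a node $v$, and $d(G)$ for the vector of degrees of a graph $G$. A sequence is *graphical* if it equals $d(G)$ for some $G$.

Let $DS_n$ be the set of graphical sequences of length $n$. Its nonincreasing members are the *degree partitions*, and they form the set $DP_n$. For $z\in\mathbb R^n$, let

$$\delta(z)=\min_{d\in DS_n}\|d-z\|_1 .$$

A sequence $d\in DS_n$ that attains this minimum is *nearest* to $z$. Inequalities between vectors are coordinatewise.

## 4 Finding a nearest degree sequence

### 4.1 Optimization over $DS_n$ for integer inputs

The following is the main result. All proofs are in the appendix.

**Theorem 1.** *Let $z\in\mathbb Z^n$, and let $G$ be the output of Algorithm 1 on $z$, for any choice of pivots and any way of breaking ties. Then $\|d(G)-z\|_1=\delta(z)$.*

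It gives the statement about degree partitions that is needed for the release mechanism of [11].

**Corollary 1.** *If $z\in\mathbb Z^n$ is nonincreasing, then the nonincreasing rearrangement of $d(G)$ minimizes $\|d-z\|_1$ over $d\in DP_n$.*

---

**Algorithm 1.** Input: $z\in\mathbb Z^n$. Output: a graph $G$ on $\{1,\dots,n\}$.

1. Start with no edges, with $U=\{1,\dots,n\}$, and with *residuals* $r=z$.
2. While $U$ is nonempty:
   - Choose a *pivot* $v\in U$ and remove it from $U$.
   - Rank the nodes of $P=\{u\in U:r_u>0\}$ by nonincreasing residual.
   - Let $I$ consist of the first $\min(\max(r_v,0),|P|)$ nodes in this ranking.
   - For each $u\in I$, add the edge $vu$ and lower $r_u$ by one.
3. Return the resulting graph.

---

**Remark.** This is Algorithm 2 of [11] and [12], with the choice of pivot left free. The pseudocode in [11] uses the index $i$ both for a node and for a rank, and it counts nonzero residuals where positive ones are meant. We resolve both points as its authors do in [12], where the pivot is a node of largest residual.

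### 4.2 Optimization over $DS_n$ for real inputs

On a real input $z$, the algorithm of [11] rounds up, so it runs Algorithm 1 on $\lceil z\rceil$. By Theorem 1 its output is nearest to $\lceil z\rceil$, but it need not be nearest to $z$. For $z=(1/4,1/4)$ it returns one edge, with error $3/2$, while the empty graph has error $1/2$.

No fixed rule for rounding each entry would fix this. The unique nearest sequence is $(0,0)$ for the input $(1/4,1/4)$, and it is $(1,1)$ for the input $(1/4,1)$. The first input requires $1/4$ to be rounded down, and the second requires it to be rounded up.

The rounding can instead be chosen greedily. Let $a_i$ be an integer nearest to $z_i$. If $z_i\notin\mathbb Z$, let $b_i$ be the other member of $\{\lfloor z_i\rfloor,\lceil z_i\rceil\}$, and let

$$w_i=|b_i-z_i|-|a_i-z_i|\in[0,1)$$

be the extra cost of using it.

**Theorem 2.** *For every $z\in\mathbb R^n$, Algorithm 2 returns a graph whose degree sequence is nearest to $z$. It needs at most $n+1$ runs of Algorithm 1.*

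---

**Algorithm 2.** Input: $z\in\mathbb R^n$. Output: a graph on $\{1,\dots,n\}$.

1. Set $y=a$.
2. Examine the indices $j$ with $z_j\notin\mathbb Z$ in order of nondecreasing $w_j$. Change $y_j$ to $b_j$ if this strictly lowers $\delta(y)$, as computed by Algorithm 1.
3. Return the graph that Algorithm 1 produced for the final $y$.

---

## 5 Conclusion and Future Work

For integer inputs, the optimality of the greedy algorithm follows from the Havel–Hakimi theorem by adding leaves. For real inputs, the same algorithm is exact once the rounding is chosen as in Algorithm 2. It would be useful to find that rounding without repeated runs.

## A Proof of Theorem 1

We start with the classical case and then reduce to it.

**Lemma 1** (Havel–Hakimi, Kleitman–Wang). *If $z$ is graphical, every run of Algorithm 1 returns a graph with degree sequence $z$.*

*Proof.* Suppose that, at the start of an iteration, some graph $F$ on $U$ has degrees $r$. By induction, it suffices to show that the pivot $v$ receives $r_v$ new edges and that the remaining residuals are again graphical.

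The $r_v$ neighbors of $v$ in $F$ lie in $P$, so $|I|=r_v$. Choose $F$ to maximize $|N(v)\cap I|$. If $N(v)\ne I$, take $s\in I\setminus N(v)$ and $t\in N(v)\setminus I$. Since $r_s\ge r_t$, the set $N(s)\setminus\{t\}$ is at least as large as $N(t)\setminus\{s\}$. The node $v$ lies only in the second set, so some node $u$ lies only in the first. Replacing the edges $vt,su$ by $vs,tu$ preserves all degrees and increases $|N(v)\cap I|$, a contradiction. Hence $N(v)=I$, and $F-v$ realizes the remaining residuals. ∎

**Proof of Theorem 1.** Replacing the negative entries of $z$ by zero does not affect the run, and it changes all distances $\|d-z\|_1$, $d\in DS_n$, by the same constant. So assume $z\ge0$, and put $D=\delta(z)$.

Among the graphs with error $D$, let $H$ have the fewest edges. Then $d(H)\le z$, because deleting an edge at a node with $d_v(H)>z_v$ would lower the error at $v$ by one and raise it at the other end by at most one. Attach $z_v-d_v(H)$ new leaves to each node $v$. This adds $D$ leaves in all, and shows that

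$$z'=(z_1,\dots,z_n,\underbrace{1,\dots,1}_{D})$$

is graphical.

Run Algorithm 1 on $z'$, taking the $n$ old nodes as the first pivots, in the same order as in the run that produced $G$. An old node in $P$ has residual at least $1$, and a new node has residual at most $1$. We may therefore rank the old nodes as in the original run and put the new nodes last. Each old pivot then selects the same old nodes as before, and the old residuals remain the same in the two runs. Thus the output $G'$ induces $G$ on the old nodes.

By Lemma 1, $d(G')=z'$. Hence $z_v-d_v(G)$ is the number of new neighbors of $v$ in $G'$. There are $D$ new nodes, each of degree one, so $\|d(G)-z\|_1\le D$. ∎

**Proof of Corollary 1.** If $z_i\ge z_j$, the function $x\mapsto|x-z_i|-|x-z_j|$ is nonincreasing. So when $i<j$ and $d_i<d_j$, swapping $d_i$ and $d_j$ does not increase the distance to $z$. The sorted version of $d(G)$ is therefore still nearest to $z$ in $DS_n$, and it lies in $DP_n\subseteq DS_n$. ∎

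## B Proof of Theorem 2

This section is needed only for non-integer inputs. Write $f(x)=\|x-z\|_1$.

**Lemma 2.** *If $d\in DS_n$ is not nearest to $z$, there is $d'\in DS_n$ with $\|d'-d\|_1=2$ and $f(d')<f(d)$.*

*Proof.* Let $G$ realize $d$, and let $H$ realize a sequence $d^*$ with $f(d^*)<f(d)$. Color the edges that lie only in $G$ red, and those that lie only in $H$ blue. At each node, pair red edges with blue edges until the unpaired ones all have the same color. These pairings split the colored edges into open and closed alternating trails.

For an open trail $T$, delete its red edges from $G$ and add its blue edges. The degrees change only at the two ends of $T$, giving $d+s_T\in DS_n$ with $\|s_T\|_1=2$. The vectors $s_T$ sum to $d^*-d$, and no two of them have opposite signs in any coordinate. Since $f$ is a sum of convex functions of single coordinates,

$$\sum_T\bigl(f(d+s_T)-f(d)\bigr)\le f(d^*)-f(d)<0 .$$

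Some term of the sum is therefore negative. ∎

**Proof of Theorem 2.** One run of Algorithm 1 computes $\delta(a)$, and each examined index needs one more. Let $d$ be the degree sequence returned. By Theorem 1, it is nearest to the final $y$. Undoing an accepted change raises $\delta(y)$ by at least one and raises $\|d-y\|_1$ by at most one. Working backwards, we obtain:

$(*)$ *The sequence $d$ is nearest to every vector held by $y$ during the algorithm, including $a$.*

Suppose $d$ is not nearest to $z$, and take $d'$ from Lemma 2. Move from $d$ to $d'$ in two unit steps. Call a step *inward* if it lowers the distance to $a$, and *outward* otherwise. An outward step raises $f$ by $1$, except that a step $a_j\to b_j$ raises it by $w_j$. An inward step is the reverse of an outward step and lowers $f$ by the same amount.

The two steps are not both inward, by $(*)$. They are not both outward, since $f$ decreases. We may take the inward step first: steps in different coordinates commute, and in a single coordinate an outward step followed by an inward one would return to $d$. Let the inward step be in coordinate $i$ and lower $f$ by $g\le1$. The outward step raises $f$ by less than $g$, so it is $a_j\to b_j$ for some $j$ with $w_j<g$.

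Let $y$ be the vector held just before $j$ is examined, and let $y'$ result from changing $y_j=a_j$ to $b_j$. The inward step lowers the distance to $y$. Indeed, it could fail to do so only if it were $b_i\to a_i$ with $y_i=b_i$, and then $i$ would have been examined before $j$, giving $g=w_i\le w_j$. The outward step equals $y'-y$. Therefore

$$\|d'-y'\|_1=\|d-y\|_1-1=\delta(y)-1,$$

and the algorithm accepts the change to $y'$. But coordinate $j$ moves monotonically from $d_j$ through $a_j$ to $b_j$, so

$$\|d-y'\|_1=\|d-y\|_1+1>\|d'-y'\|_1 .$$

This contradicts $(*)$ for $y'$. ∎
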